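\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}

\title{Following the global relaxation path is PSPACE-complete, already for hyperparameter selection in support vector classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularization parameter $C$ of support vector classification can be selected by writing $T$-fold cross-validation as a mathematical program with equilibrium constraints (MPEC) and applying the global relaxation method of Scholtes. The usual guarantee for this method is convergence to a stationary point, but in this MPEC every $C>0$ belongs to a stationary point. We ask which value the method selects. Call a run \emph{local} if it passes through exact stationary points of the relaxed problems, starts with $C\in[3,4]$, and in each step changes $C$ and the complementarity products, measured in units of the initial tolerance, by at most a small absolute constant. We prove that, for every fixed $T\ge2$, predicting the outcome of local runs is a PSPACE-complete promise problem. On our instances the bilevel problem is trivial on $[3,4]$, and all local runs follow the same continuous path of hyperparameters, whatever their schedule. Each needs exponentially many steps to divide the tolerance by four. The instances are worst-case ones and their initial tolerance is exponentially small. For runs with large steps we prove a second result: at every fixed rational tolerance $t\le10^{-3}$, computing an $\varepsilon$-stationary point with $C\in[3,4]$ of a single relaxed problem is CLS-hard when $\varepsilon$ is given in binary.
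\end{abstract}

\section{Introduction}

The accuracy of support vector classification (SVC) depends on a regularization parameter $C$, which is normally chosen by cross-validation. Bennett, Kunapuli and their coauthors \cite{BHJKP,KBHP} treat this choice as a bilevel program and convert it into a mathematical program with equilibrium constraints (MPEC). They solve the MPEC after relaxing its complementarity constraints by a fixed tolerance. Li, Li and Zemkoho \cite{LLZ} study the model with the single hyperparameter $C$, counting misclassified points by the device of Mangasarian \cite{Man}. They drive the tolerance $t$ to zero and start each relaxed problem from the solution of the previous one. This is the global relaxation method (GRM) of Scholtes \cite{Sch}.

The GRM is a standard method for MPECs in general; see \cite{HKS,NPD} for numerical comparisons. Its theory mainly concerns the stationarity of limit points \cite{Sch,HKS} and the behavior of relaxed solutions near a regular limit \cite{RW,SL}. The guarantee given in \cite{LLZ} is of the first kind: the limit is C-stationary. For cross-validation such a guarantee does not restrict the hyperparameter, because every $C>0$ belongs to a local minimizer of the MPEC (Proposition \ref{pro:trivial}). The selection is made by the path of relaxed solutions that leads to the limit.

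Several lower bounds are known for related problems. The exact solution path of SVC, as a function of $C$, can have exponentially many pieces \cite{GJM}. Bilevel linear programming with one upper-level variable is NP-complete \cite{SC}, and NP-hardness also occurs in tuning one regularization parameter under squared validation loss \cite{Sha}. These results concern the unrelaxed problem. The central path of a linear program can make exponentially many turns \cite{ABGJ}, although an optimal solution can be found in polynomial time. Closest in spirit to our work are the PSPACE-completeness results for homotopy methods for fixed points and equilibria \cite{GPS}, and for pivoting rules of the simplex method \cite{APR,FS}. We know of no such result for a relaxation method for MPECs.

Li, Li and Zemkoho ask whether their MPEC has hidden structure that allows an efficient solution. There are reasons to hope that its relaxation path is simple. The upper level has one variable, the lower level is convex, and the question whether some $C$ in an interval attains a given error is in NP. Can the hyperparameter selected by the GRM then be predicted efficiently, or reached in few steps by a good choice of tolerances?

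We give negative answers in the worst case. Our first result (Theorems \ref{thm:main} and \ref{thm:complete}) is that predicting the selected hyperparameter is PSPACE-complete. It applies to all \emph{local} runs, which move between exact stationary points in steps bounded by an absolute constant (Definition \ref{def:run}). On our instances these runs agree with each other, and they follow a continuous path of local minimizers that has no turning points in $t$. The outcome decides whether the final classifier has test error $0$ or $1$. Unless $\mathrm{NP}=\mathrm{PSPACE}$, predicting it is therefore harder than deciding the global optimal value of the MPEC. Our second result is unconditional: on the same instances every local run needs exponentially many steps, even with an adaptive schedule. Our third result (Theorem \ref{thm:cls}) covers large steps and the fixed tolerance of \cite{KBHP}. Computing any sufficiently accurate stationary point with $C\in[3,4]$ of one relaxed problem is hard for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS1}, although a local minimizer of the MPEC can be computed in polynomial time. All our data have polynomially many digits, and the first two results use an exponentially small initial tolerance.

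The difficulty is created by the relaxation itself. It leaves each training multiplier a small interval of freedom, and validation points can turn these intervals into memory. The memory cells that we use imitate the parametron \cite{Goto,Lik}, and they are switched in the order known as Bennett clocking \cite{LLL}. We also use reversible simulation \cite{Ben,LMT} and the sawtooth approximation of a square \cite{Yar}. Evaluating a circuit by an optimization problem with geometrically decreasing weights is a familiar technique; see, e.g., \cite{FGHS2}.

Section \ref{sec:model} recalls the model and removes its slack variables. Section \ref{sec:data} shows how SVC data can realize a prescribed objective. Section \ref{sec:comp} constructs an objective whose minimizers run a computation and proves the main result. Section \ref{sec:cls} treats a single relaxed problem, and Section \ref{sec:end} concludes.

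\medskip
\noindent{\bf Notations.} We write $x_+=\max\{x,0\}$, $\one$ for a vector of ones, $e_i$ for a unit vector and $\circ$ for the componentwise product. A quantity is \emph{moderate} if a bound on its absolute value can be written down in binary in time polynomial in the input. \emph{Stationary} for a nonlinear program means that the Karush--Kuhn--Tucker conditions hold.

\section{The MPEC and its relaxation}\label{sec:model}

\subsection{The model and local runs}

We use $l_1$-loss SVC without a bias term, as in \cite{LLZ}. A labelled sample enters only through the product of its label and its feature vector, and we call this product a \emph{point}. The data consist of $T\ge2$ folds $\Omega_1,\dots,\Omega_T$ with $m_1$ points each. The rows of $A^l$ are the points of $\Omega_l$, and the rows of $B^l$ are the other points. Let $A$ and $B$ be block diagonal with these blocks. The classifier of fold $l$ is $w^l=(B^l)^\top\alpha^l$. For $v=(C,\zeta,z,\alpha,\xi)$ put
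\[
F(v)=\one^\top\zeta,\qquad H(v)=(\zeta,\ z,\ \alpha,\ \xi),
\]
\[
G(v)=(AB^\top\alpha+z,\ \ \one-\zeta,\ \ BB^\top\alpha-\one+\xi,\ \ C\one-\alpha),\qquad \Pi(v)=G(v)\circ H(v).
\]
Up to the factor $1/(Tm_1)$ in the objective, the MPEC of \cite{LLZ} is
\begin{equation}\label{mpec}
\min F(v)\quad\text{s.t.}\quad G(v)\ge0,\quad H(v)\ge0,\quad \Pi(v)=0,
\end{equation}
and its relaxation with tolerance $t>0$ is
\begin{equation}\label{nlp}\tag{NLP-$t$}
\min F(v)\quad\text{s.t.}\quad G(v)\ge0,\quad H(v)\ge0,\quad \Pi(v)\le t\one .
\end{equation}
The GRM solves \eqref{nlp} for $t=t_0,\sigma t_0,\sigma^2t_0,\dots$. Once a value $\widehat C$ is selected, the final classifier is trained on all folds with parameter $T\widehat C/(T-1)$.

A validation point on the separating hyperplane counts as correctly classified. Hence $C=0$ has objective value zero, and we work in the range $C\in[3,4]$. Our theorems hold whether or not the bounds $3\le C\le4$ are added to \eqref{nlp}.

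\begin{proposition}\label{pro:trivial}
Every $C>0$ belongs to a C-stationary local minimizer of \eqref{mpec}. For rational data and $C$, such a point can be computed in polynomial time.
\end{proposition}

\begin{proof}
Solve the convex training problems \cite{KTK} and put $r=-AB^\top\alpha$ and $z=r_+$. Let $\zeta_j=1$ if $r_j>0$ and $\zeta_j=0$ otherwise. At nearby feasible points each positive $r_j$ stays positive, which forces $z_j>0$ and $\zeta_j=1$. So the point is a local minimizer. Since $G$ and $H$ are affine, local minimizers are M-stationary \cite{Ye}, hence C-stationary.
\end{proof}

Problem \eqref{nlp} is nonconvex, so the GRM is determined only when we say how a solution depends on its starting point. We assume only that the steps are small.

\begin{definition}\label{def:run}
A \emph{$\delta$-local run} with initial tolerance $t_0$ is a finite or infinite sequence $(t_k,v^k)$, $k=0,1,\dots$, such that $0<t_k\le t_0$, the point $v^k$ is stationary for (NLP-$t_k$), $C^0\in[3,4]$, and
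\[
|C^{k+1}-C^k|\le\delta,\qquad \|\Pi(v^{k+1})-\Pi(v^k)\|_\infty\le\delta t_0 .
\]
\end{definition}

The tolerances may be chosen adaptively and need not decrease. Any continuous path of stationary points that starts at $t_0$ with $C\in[3,4]$ gives a local run when it is sampled finely enough.

\subsection{Elimination of the slack variables}

Put $r=-AB^\top\alpha$, $\mu=BB^\top\alpha-\one$ and
\[
\ell_t(r_j)=1-\frac{t}{\max\{r_j,t\}},\qquad f_t(\alpha)=\sum_j\ell_t(r_j).
\]
The reduced constraints are
\begin{equation}\label{red}
0\le\alpha_i\le C,\qquad \alpha_i(\mu_i)_+\le t,\qquad (C-\alpha_i)(-\mu_i)_+\le t .
\end{equation}
The \emph{canonical extension} of $(C,\alpha)$ has $\xi=(-\mu)_+$, $z_j=\max\{r_j,t\}$ and $\zeta_j=\ell_t(r_j)$.

\begin{lemma}\label{lem:red}
Let $t>0$ and $C>0$.
\begin{itemize}
\item[\rm(a)] The pair $(C,\alpha)$ extends to a feasible point of \eqref{nlp} if and only if \eqref{red} holds. Every feasible extension has $F\ge f_t(\alpha)$, and the canonical one is feasible with equality.
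\item[\rm(b)] Every local minimizer is stationary. At a stationary point $\zeta_j=\ell_t(r_j)$ for all $j$, and $z_j(1-\zeta_j)=t$ whenever $r_j>t$.
\item[\rm(c)] Let $v$ be stationary. Let $(C(\tau),\alpha^1(\tau))$, $\tau\ge0$, be a Lipschitz curve from $(C,\alpha^1)$ that satisfies \eqref{red} for the first fold and respects any bounds on $C$. For small $\tau$ it can be completed to a vector $\alpha(\tau)$ satisfying \eqref{red} with $f_t(\alpha(\tau))\ge f_t(\alpha)-O(\tau^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $0\le\alpha_i\le C$, the constraints on $\xi_i$ are
\begin{equation}\label{xi}
(-\mu_i)_+\le\xi_i\le\min\{t/\alpha_i-\mu_i,\ t/(C-\alpha_i)\},
\end{equation}
with $t/0=\infty$. They are solvable exactly when \eqref{red} holds. The constraints $z_j\ge r_j$ and $z_j(1-\zeta_j)\le t$ give $\zeta_j\ge\ell_t(r_j)$. The canonical extension is checked directly.

(b) If $\Pi_i(v)=t$, then the tangent inequality $H_i(v)G_i+G_i(v)H_i\le2t$ and $G_i,H_i\ge0$ imply $G_iH_i\le t$. A local minimizer thus also minimizes $F$ locally under the linearized active constraints, and so it is stationary. At a stationary point $v$, expansion of the Lagrangian gives
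\begin{equation}\label{kkt}
F(v')\ge F(v)-O(\|v'-v\|^2)\quad\text{for all feasible }v'.
\end{equation}
Suppose $\zeta_j>0$. If $z_j(1-\zeta_j)<t$, we can decrease $\zeta_j$. If $z_j(1-\zeta_j)=t$ and $z_j>r_j$, we can decrease $z_j$ and $\zeta_j$ along this hyperbola. Both moves contradict \eqref{kkt}. So either $\zeta_j=0$ and $r_j\le z_j\le t$, or $z_j=r_j=t/(1-\zeta_j)$.

(c) Fix $C$ and consider the constraints on $(\alpha^l,\xi^l)$ for one fold. They satisfy the Mangasarian--Fromovitz condition. Indeed, the Jacobian $M$ of their $G$-part is positive semidefinite, and a vanishing nonnegative combination of active gradients has the form
\[
M^\top\gamma+\gamma'=0,\qquad \gamma=\lambda-\omega\circ H,\qquad \gamma'=\lambda'-\omega\circ G .
\]
If $\omega_i>0$, then $\lambda_i=\lambda_i'=0$ and $\gamma_i\gamma_i'=\omega_i^2t>0$. Otherwise $\gamma_i\gamma_i'\ge0$. As $\gamma^\top\gamma'\le0$, we get $\omega=0$. The remaining linear inequalities are strictly feasible (take $\alpha^l=C\one/2$ and $\xi^l$ large), so $\lambda=\lambda'=0$.

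By Robinson's stability theorem \cite{Rob}, each fold $l\ge2$ therefore has a feasible point for $C(\tau)$ within $O(\tau)$ of the given one. In the first fold, project $\xi_i$ onto the interval \eqref{xi}, whose endpoints are locally Lipschitz. Finally, put $\zeta_j(\tau)=\ell_t(r_j(\tau))$ and project $z_j$ onto $[r_j(\tau)_+,\max\{r_j(\tau),t\}]$. By (b) this is a feasible point within $O(\tau)$ of $v$, and \eqref{kkt} applies.
\end{proof}

\section{Realizing a prescribed objective by SVC data}\label{sec:data}

The loss $\ell_t$ has a convex kink at $t$ and is concave beyond it. We use the kinks as linear constraints and the concave parts as an objective. Validation scores are linear in $\alpha$, and no multiplier is held constant by \eqref{red}. To obtain affine functions we therefore divide by a reference multiplier.

\subsection{Landscapes}

Let $\cB=\{y\in\mathbb R^d:\|y\|_\infty\le260\}$.

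\begin{definition}
A \emph{landscape} consists of rational numbers $\bar y_2,\dots,\bar y_{d-1}\in[-1,1]$ and two nonempty finite families of rational affine functions on $\mathbb R^d$: the \emph{walls} $p_j$, $j\in\cW$, and the \emph{pulls} $s_j$, $j\in\cS$. Each pull satisfies $\min_\cB s_j\ge5$ and $\max_\cB s_j\le1.2\min_\cB s_j$. We put
\[
\varphi(y)=-\sum_{j\in\cS}\frac1{s_j(y)},\qquad V_\rho(y)=\sum_{j\in\cW}(p_j(y)-\rho)_+,\qquad \Gamma=4+\max_{j\in\cW}\max_\cB|p_j| .
\]
A vector $y'$ is \emph{admissible} for $\rho\in(0,2]$ if $y_1'=\rho$, $V_\rho(y')=0$, $|y_d'|\le1$, and $|y_i'-\bar y_i|\le8\rho$ for $1<i<d$.
\end{definition}

\begin{lemma}\label{lem:pull}
Let $Q$ be a concave rational quadratic function and let $\eta,\bar\nu>0$ be rational. One can compute in polynomial time pulls and a rational $\nu\in(0,\bar\nu]$ such that $\|\nabla\varphi/\nu-\nabla Q\|_1\le\eta$ on $\cB$. The pulls involve only the variables that occur in $Q$.
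\end{lemma}

\begin{proof}
Symmetric elimination gives $Q=q_0-\sum_{k\ge1}c_kq_k^2$ with rational affine $q_k$ and rational $c_k>0$. Let $L=6\max\{1,\max_kc_k\}$ and take the pulls $L(1+\epsilon^2q_0)$ and $2L(1\pm\epsilon q_k)/c_k$. With $\nu=\epsilon^2/L$,
\[
\frac{\nabla\varphi}{\nu}=\frac{\nabla q_0}{(1+\epsilon^2q_0)^2}-\sum_k\frac{2c_kq_k\nabla q_k}{(1-\epsilon^2q_k^2)^2}.
\]
All requirements hold when $1/\epsilon$ is a large enough moderate integer.
\end{proof}

\subsection{The data set}

Fix a landscape, $T\ge2$ and a rational $t_0\in(0,10^{-3}]$. The \emph{core points} are $e_0,\dots,e_{d-1}$ and $e_d/4$. They are placed in $\Omega_2$, and $\alpha_0,\dots,\alpha_d$ denote their multipliers in the first fold. Introduce coordinates $(a,y)$ by
\begin{equation}\label{coord}
\alpha_i=a\,(1+t_0u_i(y))\quad(0\le i<d),\qquad \alpha_d=a\,c(y),
\end{equation}
where
\[
u_0=0,\qquad u_1=\frac{y_1}4,\qquad u_i=\frac{y_1}4+\frac{y_i-\bar y_i}{64}\quad(1<i<d),\qquad c(y)=\frac{14+y_d}4 .
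\]
Then $a$ and $ay$ are linear in the core multipliers. For each wall or pull $q$ there is thus a rational vector $b_q$ in the span of the core points with $-b_q^\top w^1=at_0\,q(y)$.

The fold $\Omega_1$ contains a point $b_q+Re_q'$ for each wall or pull $q$, and the point $b_*=e_0+\dots+e_d+e_*'$. Here every $e'$ is a unit vector in a new coordinate, and $R$ is a large integer. All folds are filled to a common size $m_1$ with \emph{padding points}, which are further new unit vectors. The size $m_1$ does not depend on $t_0$ or $R$, and all points are linearly independent. The test set consists of the point $4(1-1/T)e_d-\frac72e_0$.

For $0<t\le t_0$ and $C\in[3,4]$, let $a_-(C)<1<a_+$ solve $(1-a_-)(C-a_-)=t$ and $a_+(a_+-1)=t$. Then
\begin{equation}\label{apm}
1-t/2\le a_-\le1-t/4,\qquad 1+t-t^2\le a_+\le1+t,\qquad 0<a_-'(C)\le t/4 .
\end{equation}
The training points of the first fold are orthogonal, so for the core points \eqref{red} reads
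\begin{equation}\label{state}
a_-(C)\le\alpha_i\le a_+\quad(0\le i<d),\qquad \alpha_d\le C,\qquad (C-\alpha_d)(1-\alpha_d/16)\le t .
\end{equation}
A \emph{state} at tolerance $t$ is a triple $(a,y,C)$ that satisfies \eqref{state} and has $C\in[3,4]$. Its \emph{effective tolerance} is
\[
\rho=\frac{t}{at_0}\in(0,2].
\]
Every state has $t_0|u_i(y)|\le2t$ and $|c(y)-C|\le6t$, hence $y\in\cB$. If $y'$ is admissible for $\rho$, then
\begin{equation}\label{inner}
t/8\le at_0\,u_i(y')\le3t/8\qquad(1\le i<d).
\end{equation}

\begin{proposition}\label{pro:data}
For a large enough moderate $R$ the following hold.
\begin{itemize}
\item[\rm(a)] Let $0<t\le t_0$, let $C\in[3,4]$, and let $\alpha$ satisfy \eqref{red}. Then only the points that represent walls and pulls can be misclassified in validation, and
\begin{equation}\label{obj}
f_t(\alpha)=\sum_{j\in\cW}\ell_\rho(p_j(y))+|\cS|+\rho\,\varphi(y).
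\end{equation}
\item[\rm(b)] The final classifier has test error $1$ if $\widehat C\in[3,3.4]$, and test error $0$ if $\widehat C\in[3.6,4]$.
\end{itemize}
\end{proposition}

\begin{proof}
The constants in $O(\cdot)$ below are moderate and independent of $R$.

(a) Padding points have validation score zero, and $b_*^\top w^1>0$. In the second fold, all multipliers lie in $[0,4]$. The point $b_q+Re_q'$, with multiplier $\alpha_q$, has $\mu_q=R^2\alpha_q+O(1)$, so \eqref{red} gives $\alpha_q=O(1/R)$. The core part of $w^2$ is therefore $\alpha_*\one+O(1/R)$, where $\alpha_*$ is the multiplier of $b_*$. If $\alpha_*\le1/(2d+4)$, then $b_*^\top w^2<3/4$, which violates \eqref{red}. So the core part of $w^2$ is positive, and all core points are classified correctly. Formula \eqref{obj} follows from $\ell_t(at_0q)=\ell_\rho(q)$ and $s_j>\rho$.

(b) Let $C'=T\widehat C/(T-1)\le8$, and let $P_0$ be the training objective for the core and padding points alone. Its minimizer $w^\circ$ has core part $(1,\dots,1,C'/4)$, and $b_*^\top w^\circ>1$. Components of size $O(1/R)$ along the vectors $e_q'$ remove the remaining losses at cost $O(R^{-2})$. The final classifier $\widehat w$ thus satisfies
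\[
\tfrac12\|\widehat w-w^\circ\|_2^2\le P_0(\widehat w)-P_0(w^\circ)=O(R^{-2}).
\]
The score of the test point is $\widehat C-\frac72+O(1/R)$.
\end{proof}

From now on we regard $f_t$ as a function of the state.

\subsection{A descent lemma}

The lower bound on $a$ depends on $C$, and $C$ is tied to $y_d$. The next lemma controls this coupling. Call a state \emph{tight} if $a=a_-(C)$ and $C=ac(y)$.

\begin{lemma}\label{lem:descent}
There is an absolute constant $\bar t\in(0,10^{-4}]$ with the following property. Let $\gamma>0$, $t_0\le\bar t$ and $m_1t_0<\gamma$. Let $(a,y,C)$ be a state, and let $y'$ be admissible for its $\rho$, with
\begin{equation}\label{sharp}
\Gamma^{-2}V_\rho(y)+\nabla\varphi(y)^\top(y-y')\ge\gamma\|y-y'\|_1 .
\end{equation}
Unless the state is tight and $y=y'$, there is a smooth curve of states from it, with $y(\tau)=y+\tau(y'-y)$, along which $f_t$ has a negative right derivative. In particular, if the state comes from a stationary point, then it is tight and $y=y'$.
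\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ are absolute here. Put $\pi=a-a_-(C)$ and $\kappa=C-ac(y)$; both lie in $[0,2t]$. By the implicit function theorem, the equations
\[
a(\tau)-a_-(C(\tau))=(1-\tau)\pi,\qquad C(\tau)-a(\tau)c(y(\tau))=(1-\tau)\kappa
\]
define a smooth curve. Dots denote derivatives at $\tau=0$. With $\dot c=c(y')-c(y)$ we have
\[
(1-ca_-')\,\dot a=-\pi-a_-'\kappa+a_-'a\dot c,\qquad \dot C=\dot c+O(t).
\]
Hence $\dot a=O(t)$, $\dot a\le t\|y-y'\|_1$ and $|\dot C|\le1$.

We check that the curve consists of states. Since $c(y')\in[13/4,15/4]$, the derivative $\dot C$ points into $[3,4]$ at both endpoints. The inequalities $a\ge a_-$ and $\alpha_d\le C$ hold by construction. If $\kappa>0$, the product $(C-\alpha_d)(1-\alpha_d/16)$ decreases, because $|\dot\alpha_d|\le2$. For $0\le i<d$, differentiation of \eqref{coord} gives
\[
\dot\alpha_i-a_-'\dot C=-(\alpha_i-a_-)+at_0u_i(y')+O(t^2).
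\]
If $i\ge1$ and $\alpha_i=a_-$, the right side is positive by \eqref{inner}. If $\alpha_i=a_+$, then \eqref{apm} and \eqref{inner} give $\dot\alpha_i\le-t+3t/8+t/4+O(t^2)<0$. So \eqref{state} is preserved.

Now vary $y$ with $a$ fixed. A wall with $p_j(y)\le\rho$ keeps zero loss. The loss of any other wall has derivative
\[
\rho\,\frac{p_j(y')-p_j(y)}{p_j(y)^2}\le-\rho\,\frac{p_j(y)-\rho}{\Gamma^2}.
\]
By \eqref{obj} and \eqref{sharp}, the derivative of $f_t$ is at most $-\rho\gamma\|y-y'\|_1$. For fixed $y$, each loss is nondecreasing and $1$-Lipschitz in $\log a$. The change of $a$ therefore adds at most $m_1(\dot a)_+/a\le m_1t_0\rho\|y-y'\|_1$. The total is negative if $y\ne y'$. If $y=y'$ and the state is not tight, then $\dot a<0$, and the losses of the pulls decrease at a linear rate.

For the last assertion, project the padding multipliers of the first fold onto $[a_-(C(\tau)),a_+]$ and apply Lemma \ref{lem:red}(c).
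\end{proof}

\section{PSPACE-completeness of the relaxation path}\label{sec:comp}

Fix a language $\cL\in\mathrm{PSPACE}$ and an input word of length $n$. We first describe the computation as a continuous motion of bistable cells (Lemmas \ref{lem:rev} and \ref{lem:cell}). The absolute values of the cells follow a fixed timetable, which a clock generates from $\rho$ (Lemma \ref{lem:clock}). Their signs carry the computation. We then make the whole motion a path of sharp minimizers (Proposition \ref{pro:sharp}).

\subsection{The cells}

\begin{lemma}\label{lem:rev}
One can compute in polynomial time an integer $N\ge2^n$ and Boolean circuits $\mathsf S,\mathsf U:\{\pm1\}^m\to\{\pm1\}^m$ with the following property. Let $x^0=-\one$ and $x^{j+1}=\mathsf S(x^j)$. Then $\mathsf U(x^{j+1})=x^j$ for $0\le j<N$. The vector $x^N$ agrees with $x^0$ except possibly in its last entry, which is $+1$ exactly when the word is in $\cL$.
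\end{lemma}

\begin{proof}
Every language in PSPACE is decided by a reversible Turing machine in polynomial space \cite{Ben,LMT}. Add to its configuration a counter that advances only after halting. For a suitable power of two $N'\ge2^n$, we can then make $N'$ steps, ending after the machine halts, and polynomial-size circuits compute each step and its inverse.

Add a step counter modulo $N=4N'$ and a flag. The circuit $\mathsf S$ increments the step counter and acts as this counter prescribes. It makes $N'$ forward steps, flips the flag if the machine has accepted, makes $N'$ backward steps, and then idles. The circuit $\mathsf U$ undoes the latest action. Recode the bits so that the initial vector is $-\one$ and the flag is last.
\end{proof}

We may assume that both circuits consist of NOT gates and NAND gates with distinct inputs. We may also assume that each input or gate feeds at most two gates, and that each output is a separate gate that feeds none.

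Create a \emph{cell} for every gate, and three registers $X,Y,Z$ of $m$ cells each. The circuit $\mathsf S$ reads $X$, and $\mathsf U$ reads $Y$. Join each gate to its inputs by edges of sign $J_{ij}=-1$. Edges of sign $+1$ join, bit by bit, the outputs of $\mathsf S$ to $Y$, the outputs of $\mathsf U$ to $X$, and $Z$ to both $X$ and $Y$. Every cell has degree at most $4$. Let the bias $\beta_i$ be $1$ for a NAND gate, $-1/2$ for a cell of $X$, and $0$ otherwise. The \emph{field} at cell $i$ is
\[
\psi_i(y)=\beta_i+\sum_{j\sim i}J_{ij}y_j .
\]
The last cell of $X$ is the \emph{answer cell}.

To \emph{open} a cell is to move its value linearly from $0$ to $\pm1$, and to \emph{close} it is to move it back. A \emph{round} starts with only $X$ open, holding $x^j$. It moves one cell at a time, as follows.
\begin{enumerate}
\item Open the gates of $\mathsf S$ in topological order to their Boolean values, and then open $Y$ to $x^{j+1}$.
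\item Close the gates of $\mathsf S$ in reverse order.
\item Open the gates of $\mathsf U$ in topological order to their Boolean values, and then close $X$.
\item Close the gates of $\mathsf U$ in reverse order.
\item Open $Z$ to $x^{j+1}$, close $Y$, open $X$ to $x^{j+1}$, and close $Z$.
\end{enumerate}
Let $K$ be the number of moves in a round. Divide $[0,1]$ into $N+1$ equal intervals. In the first, open all cells of $X$ together to $-1$. In each of the others, perform a round with moves of equal duration. This defines the cell values $\chi(\theta)$ for $\theta\in[0,1]$.

Each $\chi_i$ is $(N+1)K$-Lipschitz, and $\chi(0)=0$. The vector $\chi(1)$ is known in advance except for the answer cell. The absolute values are
\begin{equation}\label{height}
h_i(\theta):=|\chi_i(\theta)|=\min\Big\{(N+1)\theta,\ \eta_i\big(((N+1)\theta-1)_+\big)\Big\},
\end{equation}
where $\eta_i$ has period $1$ and interpolates known values in $\{0,1\}$ linearly between the multiples of $1/K$.

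\begin{lemma}\label{lem:cell}
If $\chi_i(\theta)\ne0$, then $\sign(\chi_i(\theta))\,\big(6\chi_i(\theta)+\psi_i(\chi(\theta))\big)\ge1/2$.
\end{lemma}

\begin{proof}
For a fully open cell this follows from $|\psi_i|\le5$. For a moving cell we show that the field has the sign of the cell and magnitude at least $1/2$.

When a gate moves, its inputs are fully open and the gates it feeds are closed. The inputs and the bias contribute $-y_j$ or $1-y_j-y_k$. This is a nonzero integer whose sign is the Boolean value of the gate. An output gate has one more neighbor, in a register. That neighbor is closed or agrees with the gate; for $\mathsf U$ this uses $\mathsf U(x^{j+1})=x^j$.

When a register cell moves during a round, exactly one neighbor is open, and it agrees with the cell. The bias has magnitude at most $1/2$. During the initial opening of $X$, the field is $-1/2$.
\end{proof}

\subsection{The clock}

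Put $\theta(\rho)=1-(4\rho-2)_++(4\rho-3)_+$. Thus $\theta=0$ for $\rho\ge3/4$, and $\theta=1$ for $\rho\le1/2$. Let $I$ be the least integer with $2^I\ge100(N+1)K$.

\begin{lemma}\label{lem:clock}
One can compute in polynomial time rational affine functions $\lambda_2,\dots,\lambda_g$ such that the recursion
\[
y_1(\rho)=\rho,\qquad y_i(\rho)=\lambda_i(y_1(\rho),\dots,y_{i-1}(\rho))_+\quad(2\le i\le g)
\]
has the following properties for $\rho\in[0,2]$.
\begin{itemize}
\item[\rm(a)] The functions $y_2,\dots,y_g$ take values in $[0,1]$, are constant on $[0,1/2]$, and include every $h_i(\theta(\rho))$.
\item[\rm(b)] If $|y_i(\rho)-y_i(\rho')|\le1/8$ for $2\le i\le g$, then $|\theta(\rho)-\theta(\rho')|\le2^{-I}/8$.
\end{itemize}
\end{lemma}

\begin{proof}
Absolute values and minima take a bounded number of steps of this form. For $0\le x\le2^k$, the maps $x\mapsto|x-2^j|$, $j=k-1,\dots,0$, preserve $\dist(x,\mathbb Z)$ and bring $x$ into $[0,1]$. After an integer shift, $\dist(\cdot,\mathbb Z)$ can therefore be computed in polynomially many steps on any moderate interval. Since
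\[
\eta_i(x)=\sum_{j=0}^{K-1}\eta_i(j/K)\,\big(1-K\dist(x-j/K,\mathbb Z)\big)_+,
\]
the same is true of \eqref{height}. We also compute $\theta$ and the \emph{markers}
\[
\dist(2^j\theta,\mathbb Z),\qquad \dist(2^j\theta-1/4,\mathbb Z)\qquad(1\le j\le I).
\]
The first two steps, which compute $(4\rho-2)_+$ and $(4\rho-3)_+$, vanish on $[0,1/2]$. All later steps depend on $\rho$ only through them. Rescale the intermediate results into $[0,1]$, and keep $\theta$, the $h_i$ and the markers unscaled. This proves (a).

For (b), we have $|\theta-\theta'|\le1/8$. Suppose that $2^{j-1}|\theta-\theta'|\le1/8$. The open interval between $2^j\theta$ and $2^j\theta'$ then contains at most one multiple of $1/4$. One of the two markers of level $j$ is thus affine with slope $\pm1$ on it, which gives $2^j|\theta-\theta'|\le1/8$. The claim follows by induction.
\end{proof}

\subsection{The landscape}

Number the cells $g+1,\dots,d$, with the answer cell last. Complete the clock to a vector $y(\rho)\in\mathbb R^d$ by setting $y_i(\rho)=\chi_i(\theta(\rho))$ for $i>g$. Put $\bar y_i=y_i(0)$ for $1<i<d$. These numbers can be computed without knowing the answer. The walls are
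\[
y_1;\qquad y_1-y_i,\quad y_1+\lambda_i(y)-y_i\quad(2\le i\le g);\qquad y_1\pm y_i-y_{k(i)}\quad(i>g),
\]
where $k(i)$ is the clock coordinate that computes $h_i$. Then $V_\rho(y(\rho))=0$. Moreover, $y(\rho)$ is admissible for every $\rho\in(0,2]$, because $|y_i(\rho)-\bar y_i|$ is at most $2$ and vanishes for $\rho\le1/2$.

Let the integer $\Lambda\ge1$ bound the absolute values of the coefficients of all $\lambda_i$. Put $W=10^5\Lambda d$, $W_i=W^{g+1-i}$ and
\[
Q(y)=-W_1y_1+\sum_{i=2}^gW_iy_i-\sum_{\text{edges }ij}(y_i+J_{ij}y_j)^2-\sum_{i>g}\big((6-\deg i)\,y_i^2+2\beta_iy_i\big).
\]
This function is concave, and $\partial_iQ=-2(6y_i+\psi_i(y))$ for $i>g$. Choose the pulls and $\nu$ by Lemma \ref{lem:pull}, with $\eta=1/4$ and $\bar\nu=1/(9W^g\Gamma^2)$.

\begin{proposition}\label{pro:sharp}
Let $\rho\in(0,2]$ and $y\in\cB$. Inequality \eqref{sharp} holds with $\gamma=\nu/4$ in each of the following cases.
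\begin{itemize}
\item[\rm(a)] $y_i'=y_i(\rho)$ for $i\le g$, and for $i>g$ the number $y_i'$ is the projection of $y_i$ onto $[-h_i,h_i]$, where $h_i=h_i(\theta(\rho))$.
\item[\rm(b)] $y'=y(\rho)$, and $|y_i-y_i'|\le1/40$ for all $i>g$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\Delta=y-y'$, $E_i=\sum_{k\le i}|\Delta_k|$, $V=V_\rho(y)$ and $q=\nabla\varphi(y)/\nu$. Every wall is at most $\rho+V$ at $y$. Hence
\[
\Delta_1\le V,\qquad \Delta_i\ge-V-2\Lambda E_{i-1}\quad(2\le i\le g),\qquad |y_i|\le h_i+V+2\Lambda E_g\quad(i>g).
\]
We have $q_1<0$, $q_i>0$ for $2\le i\le g$, and $W_i/2\le|q_i|\le2W_i$ for $i\le g$. It follows that
\begin{equation}\label{gate}
q_i\Delta_i\ge|q_i|\,\big(|\Delta_i|-2V-4\Lambda E_{i-1}\big)\qquad(i\le g).
\end{equation}
For the cells we claim that
\begin{equation}\label{cell}
q_i\Delta_i\ge\tfrac14|\Delta_i|-10^4(V+2\Lambda E_g)\qquad(i>g).
\end{equation}
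Since $|q_i|+1/4\le10^4$ on $\cB$, this holds whenever $|\Delta_i|\le V+2\Lambda E_g$. That covers case (a), and the cells with $h_i=0$ in case (b). For another cell in case (b), let $s=\sign y_i'$. Lemma \ref{lem:cell} gives
\[
-sq_i\ge1-2\cdot10\cdot\tfrac1{40}-\tfrac14=\tfrac14 .
\]
If $s\Delta_i\le0$, then $q_i\Delta_i\ge|\Delta_i|/4$. Otherwise $|\Delta_i|=|y_i|-h_i\le V+2\Lambda E_g$. This proves \eqref{cell}.

Add \eqref{gate} and \eqref{cell}. For $k\le g$, the coefficient of $|\Delta_k|$ is at least
\[
W_k\Big(\frac12-\frac{16\Lambda}W\Big)-2\cdot10^4\Lambda d\ge1 .
\]
The coefficient of $V$ is at least $-9W^g$. So $q^\top\Delta\ge\|\Delta\|_1/4-9W^gV$. Multiplying by $\nu$ gives the result.
\end{proof}

\subsection{The main result}

From here on $\delta=10^{-5}$.

\begin{theorem}\label{thm:main}
Fix $T\ge2$ and $\cL\in\mathrm{PSPACE}$. From a word of length $n$ one can compute in polynomial time a rational $T$-fold data set, a test point, and rational numbers $t_0,\sigma\in(0,1)$ with the following properties.
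\begin{itemize}
\item[\rm(a)] Whatever the word, the minimizers of the cross-validation error over $[3,4]$ form the interval $[13/4,15/4]$.
\item[\rm(b)] There is a continuous curve $v^*(t)$, $0<t\le t_0$, of local minimizers of \eqref{nlp}. As $t\downarrow0$, its hyperparameter $C^*(t)$ tends to $15/4$ if the word is in $\cL$, and to $13/4$ otherwise. The sequence $(\sigma^kt_0,v^*(\sigma^kt_0))$ is a $\delta/2$-local run.
\item[\rm(c)] Every $\delta$-local run with initial tolerance $t_0$ has $C^k=C^*(t_k)$ for all $k$.
\item[\rm(d)] If $t_k\le t_0/4$ in such a run, then $k\ge2^n$ and $C^k$ is within $1/10$ of the limit in {\rm(b)}. The final classifier for $\widehat C=C^k$ has test error $0$ if the word is in $\cL$, and $1$ otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
Use the landscape above and the data of Section \ref{sec:data}. Choose $t_0\le\bar t$, with $1/t_0$ a moderate integer, such that $m_1t_0<\nu/4$ and $t_0(N+1)K\le10^{-3}$.

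(a) The exact solution of the first training problem has $a=1$ and $y=(0,\bar y_2,\dots,\bar y_{d-1},4C-14)$. All pulls are misclassified. No wall is positive, except for one wall of the answer cell when $|y_d|>1$. By Proposition \ref{pro:data}(a) there are no other errors.

(b) Write $c_\rho=c(y(\rho))\in[13/4,15/4]$. A tight state with effective tolerance $\rho$ and $y=y(\rho)$ must have
\begin{equation}\label{branch}
a=1-\frac{t_0\rho}{c_\rho-1},\qquad C=ac_\rho,\qquad t=at_0\rho .
\end{equation}
The function $c_\rho$ is $(N+1)K$-Lipschitz. So $t/t_0$ increases with $\rho$ at rate at least $1/2$, and it exceeds $1$ at $\rho=2$. Each $t\in(0,t_0]$ thus determines exactly one $\rho$. By \eqref{apm} and \eqref{inner}, formula \eqref{branch} does give a state, which we call the \emph{path state} at $t$. Its hyperparameter $C^*(t)$ lies in $[3.2,3.8]$ and has the asserted limit.

Fix $t$, and let $\mathcal N$ be the compact set of states whose cell coordinates are within $1/80$ of those of the path state. Any two states at $t$ have effective tolerances within $2t_0$ of each other. For a state in $\mathcal N$ with effective tolerance $\rho$, the cells of $y(\rho)$ are therefore within $8t_0(N+1)K\le1/80$ of those of the path state. Hence Proposition \ref{pro:sharp}(b) and Lemma \ref{lem:descent} apply with $y'=y(\rho)$, and the descent curve stays in $\mathcal N$. A minimizer of $f_t$ on $\mathcal N$ is thus tight and has $y=y(\rho)$. It is therefore the path state.

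Give the padding points of the first fold the multiplier $1$. In the other folds take the exact dual solutions for $C^*(t)$. These are unique and continuous in $C$, because the points are linearly independent. Let $v^*(t)$ be the canonical extension. By Lemma \ref{lem:red} it is a local minimizer, hence stationary.

The complementarity products of $v^*(t)$ are $0$ or $t$ for the validation points, and $0$ for the training points of the folds $l\ge2$. The other products and $C^*(t)$ are Lipschitz in $t$ with a moderate constant. So we obtain a $\delta/2$-local run if $1/(1-\sigma)$ is a large enough moderate integer.

(c) Consider any stationary point with $C\in[3,4]$ and $\rho\ge1/4$. The vector $y'$ of Proposition \ref{pro:sharp}(a) is admissible, so Lemma \ref{lem:descent} shows that
\begin{equation}\label{clockok}
\text{the state is tight},\qquad y_i=y_i(\rho)\quad(i\le g),\qquad |y_i|\le h_i(\theta(\rho))\quad(i>g).
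\end{equation}
At $t=t_0$ we have $\rho>3/4$, so all $h_i$ vanish. Every local run therefore starts at the path state.

Suppose that $v^k$ has the path state at $t_k$. Then $C^{k+1}\in[3,4]$. For $i<d$, the two products $\Pi',\Pi''\in[0,t_0]$ of the core point $e_i$ in the first fold satisfy
\[
\alpha_i-1=\frac{\Pi'}{\alpha_i}-\frac{\Pi''}{C-\alpha_i}.
\]
Here $\alpha_i\in[0.99,1.01]$ and $C-\alpha_i\ge1.99$. Locality thus gives $|\alpha_i^{k+1}-\alpha_i^k|\le2\delta t_0$. Consequently each $u_i$ changes by at most $5\delta$, each $y_i$ with $i<d$ by at most $640\delta$, and $y_d$ by at most $4\delta+48t_0$. So
\begin{equation}\label{step}
\|y^{k+1}-y^k\|_\infty\le1/100 .
\end{equation}
Next we show that
\begin{equation}\label{slow}
|\theta(\rho_{k+1})-\theta(\rho_k)|\le2^{-I}/8 .
\end{equation}
If $\rho_{k+1}\ge1/4$, this follows from \eqref{clockok}, \eqref{step} and Lemma \ref{lem:clock}(b). Suppose that $\rho_{k+1}<1/4$. By Lemma \ref{lem:red}(b), one product of each pull equals the current tolerance, so $|t_{k+1}-t_k|\le\delta t_0$. Then $\rho_k<1/2$, and both values of $\theta$ are $1$.

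By \eqref{step} and \eqref{slow}, the cells of $y^{k+1}$ are within $1/100+1/800<1/40$ of those of $y(\rho_{k+1})$. Proposition \ref{pro:sharp}(b) and Lemma \ref{lem:descent} show that $v^{k+1}$ has the path state at $t_{k+1}$. This completes the induction.

(d) We have $\theta(\rho_0)=0$, and $t_k\le t_0/4$ implies $\theta(\rho_k)=1$. So \eqref{slow} gives $k\ge2^I\ge2^n$. Moreover, $c_{\rho_k}$ equals the limit in (b), and $|C^k-c_{\rho_k}|\le6t_0$. Proposition \ref{pro:data}(b) gives the test error.
\end{proof}

We now state the prediction problem. Its input is a rational $T$-fold data set and rational numbers $t_0>t_{\min}>0$. Two promises make the outcome well defined. First, some $\delta/2$-local run with all $C^k\in[3,4]$ reaches a tolerance at most $t_{\min}$. Second, either all $\delta$-local runs have $C^k\ge3.6$ whenever $t_k\le t_{\min}$, or all have $C^k\le3.4$ whenever $t_k\le t_{\min}$. The task is to decide which alternative holds.

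\begin{theorem}\label{thm:complete}
For every fixed $T\ge2$, this promise problem is PSPACE-complete.
\end{theorem}

\begin{proof}
Hardness follows from Theorem \ref{thm:main} with $t_{\min}=t_0/4$.

For membership, guess successive values of $(C,\Pi)$ on a bounded grid of mesh $\delta t_0/10$, storing only the last two. Require consecutive guesses to differ by at most $0.8\delta$ in $C$ and by at most $0.8\delta t_0$ in $\Pi$. For each guess, check that some stationary point, at some $t\in(0,t_0]$, has $(C,\Pi)$ within $\delta t_0/10$ of it. For the first guess require also $t=t_0$ and $C\in[3,4]$. For the last require $t\le t_{\min}$ and $C\ge3.6$.

Each check is an existential sentence over the reals and takes polynomial space \cite{Can}. An accepted sequence yields a $\delta$-local run that ends with $C\ge3.6$. Conversely, in the first alternative the promised $\delta/2$-local run rounds to an accepted sequence. Savitch's theorem \cite{Sav} removes the nondeterminism.
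\end{proof}

Problem \eqref{mpec} has a linear objective and affine $G$ and $H$. The hardness and the exponential lower bound therefore also hold for the GRM on linear programs with complementarity constraints.

\section{Hardness of a single relaxed problem}\label{sec:cls}

The experiments of \cite{LLZ} use $\sigma=0.01$, and they compare the GRM with a single solve at $t=10^{-4}$. Theorem \ref{thm:main} does not cover these settings. We now show that one relaxed problem is already hard, whichever solver and starting point are used.

Write the constraints of \eqref{nlp} as $c_i(v)\le0$. A feasible $v$ is \emph{$\varepsilon$-stationary} if there are $\lambda_i\ge0$ with
\[
\Big\|\nabla F+\sum_i\lambda_i\nabla c_i(v)\Big\|_1\le\varepsilon,\qquad \sum_i\lambda_i|c_i(v)|\le\varepsilon .
\]
Call a step $\mathrm dv$ \emph{allowed} if $c_i(v)+\nabla c_i(v)^\top\mathrm dv\le0$ for all $i$. At an $\varepsilon$-stationary point every allowed step satisfies
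\begin{equation}\label{eps}
\one^\top\mathrm d\zeta\ge-\varepsilon\,(1+\|\mathrm dv\|_\infty).
\end{equation}

\begin{lemma}\label{lem:eps}
Consider the data of Section \ref{sec:data} with $t=t_0\le10^{-3}$, for a landscape whose walls and pulls do not involve $y_d$. There is a moderate $K_0$ such that every $\varepsilon$-stationary point with $C\in[3,4]$ satisfies
\[
\Gamma^{-2}V_\rho(y)+\nabla\varphi(y)^\top(y-y')\le K_0\,\varepsilon\qquad\text{for all admissible }y'.
\]
\end{lemma}

\begin{proof}
We construct an allowed step that changes only the first fold and keeps $C$ fixed.

\emph{Training variables.} Put $a'=\min\{a,1\}$. For $i<d$ take the targets $\alpha_i'=a'(1+tu_i(y'))$ and $\xi_i'=(1-\alpha_i')_+$, except that $(\alpha_0,\xi_0)$ stays fixed if $a\le1$. All other training variables stay fixed. By \eqref{apm} and \eqref{inner}, each moved multiplier has $a_-+t/9\le\alpha_i'\le1+t/2$. Hence
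\[
(\alpha_i-1+\xi_i)\,\alpha_i'+\alpha_i(\alpha_i'-1)_+\le1.01t+0.51t,
\]
\[
\xi_i(C-\alpha_i')+(C-\alpha_i)\,\xi_i'\le1.01t+0.8t .
\]
For a half step from $(G_i,H_i)$ toward $(G_i',H_i')$, the linearized product is $(G_iH_i'+H_iG_i')/2$. So the half step toward the targets is allowed for the training constraints, and so is every shorter step.

Let $r'$ be the value of $r$ at the targets, and let the moderate number $Z\ge1$ bound $|r|$ and $|r'|$ in the first fold. We use the step length $\tau=t/(8Z)$, so that $\mathrm dr=\tau(r'-r)$ has entries of size at most $t/4$.

\emph{Validation variables.} We omit the index. A pull has $r,r'\ge4t$ and $0.8r\le r'\le1.2r$. Every other validation point of the first fold has $r'\le t$.

If $z<t/2$, take $\mathrm d\zeta=-\zeta$ and $\mathrm dz=(\mathrm dr)_+$. The linear constraints hold, and the linearized products are at most $t/4$ and $3t/4$.

If $z\ge t/2$, take
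\[
\mathrm dz=\tau(r'-z),\qquad \mathrm d\zeta=\tau\,\frac{(1-\zeta)\max\{r',t\}-t}{z}.
\]
Then $z+\mathrm dz\ge0$, the difference $z-r$ is multiplied by $1-\tau$, and the linearization of $z(1-\zeta)$ is at most $(1-\tau)z(1-\zeta)+\tau t\le t$. For a pull, $\zeta\ge3/4$ and $-\tau/4\le\mathrm d\zeta\le1.2\tau(1-\zeta)$. For any other point, $\mathrm d\zeta=-\tau\zeta t/z$. In both cases $0\le\zeta+\mathrm d\zeta\le1$ and $\mathrm d\zeta\le\tau\zeta$, so the linearization of $\zeta(z-r)$ does not increase. The step is allowed.

\emph{The decrease.} If $z\ge2t$, then $\zeta\ge1/2$, so $z\le r+2t$. Thus $r\le z\le r+2t$ whenever $r>t$. For a violated wall $p$ this gives
\[
\frac{\mathrm d\zeta}\tau\le-\frac{t(z-t)}{z^2}\le-\frac{t(r-t)}{(r+2t)^2}\le-\rho\,\frac{p(y)-\rho}{\Gamma^2}.
\]
For a pull $s$ we have $r\le z\le2r'$, and $(r'-z)/z^2$ decreases in $z$ on this range. So
\[
\frac{\mathrm d\zeta}\tau\le\frac{t(r'-z)}{z^2}\le\frac{t(r'-r)}{r^2}\le\frac{a'}a\,\rho\,\frac{s(y')-s(y)}{s(y)^2}.
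\]
All other points have $\mathrm d\zeta\le0$. Sum these bounds and use \eqref{eps}, noting that $1/2\le a'/a\le1$ and $\rho\ge1/2$.
\end{proof}

We reduce from the following problem, which is CLS-complete \cite{FGHS2}. Given a rational quadratic $P$ and $\epsilon_0>0$ in binary, find $x\in[0,1]^n$ such that $\partial_iP(x)\le\epsilon_0$ whenever $x_i>0$, and $\partial_iP(x)\ge-\epsilon_0$ whenever $x_i<1$.

\begin{theorem}\label{thm:cls}
Fix $T\ge2$ and a rational $t\in(0,10^{-3}]$. Given a rational $T$-fold data set and $\varepsilon>0$ in binary, it is CLS-hard to compute an $\varepsilon$-stationary point of \eqref{nlp} with the bounds $3\le C\le4$ added. The same reduction applies to every $\varepsilon$-stationary point of the problem without bounds that has $C\in[3,4]$.
\end{theorem}

\begin{proof}
It suffices to find $x\in[0,1]^n$ with
\begin{equation}\label{vi}
\nabla P(x)^\top(x'-x)\ge-\epsilon_1\qquad\text{for all }x'\in[0,1]^n,
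\end{equation}
where $1/\epsilon_1$ is a large enough moderate number. Indeed, one can then round the coordinates that lie within $\sqrt{\epsilon_1}$ of $0$ or $1$.

\emph{A concave reformulation.} Let $D$ be the polytope of all $\mathbf x=(x_{ij})$ with
\[
0\le x_{i0}\le1,\qquad 0\le x_{ij}\le\min\{2x_{i,j-1},\,2-2x_{i,j-1}\}\qquad(1\le i\le n,\ 1\le j\le k).
\]
Write $x=(x_{i0})_i$ and $b(\mathbf x)=\sum_i\big(x_{i0}-\sum_{j\ge1}4^{-j}x_{ij}\big)$. With $\pi(s)=s(1-s)$ we have $\pi(x_{i,j-1})\ge(x_{ij}+\pi(x_{ij}))/4$, with equality when $x_{ij}$ is at its upper bound. Hence $b(\mathbf x)\ge\|x\|_2^2$ on $D$, and every $x\in[0,1]^n$ has an extension in $D$ with $b(\mathbf x)\le\|x\|_2^2+n4^{-k}$.

Choose an integer $M\ge1$ for which
\[
Q_0(\mathbf x)=P(x)-M\|x\|_2^2+Mb(\mathbf x)
\]
is concave. Suppose that $\mathbf x\in D$ satisfies
\begin{equation}\label{viD}
\nabla Q_0(\mathbf x)^\top(\mathbf x'-\mathbf x)\ge-Mn4^{-k}\qquad\text{for all }\mathbf x'\in D .
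\end{equation}
Then $\nabla P(x)^\top(x'-x)+M\|x'-x\|_2^2\ge-2Mn4^{-k}$ for all $x'\in[0,1]^n$. Replacing $x'$ by $x+2^{-k}(x'-x)$ gives \eqref{vi} with $\epsilon_1=3Mn2^{-k}$. Fix $k$, of polynomial size, accordingly. It remains to achieve \eqref{viD}.

\emph{The landscape.} Write $D=\{\mathbf x:\omega_j(\mathbf x)\le0\text{ for all }j\}$ with affine $\omega_j$. Take $y=(y_1,\mathbf x,y_d)$, $\bar y=0$, and the walls $y_1$ and $y_1+\omega_j(\mathbf x)$. Since $t=t_0$ gives $\rho\ge1/2$, the vector $(\rho,\mathbf x',0)$ is admissible for every $\mathbf x'\in D$.

By Hoffman's bound \cite{Hof}, there is a moderate $H_0$ such that $\dist_\infty(\mathbf x,D)\le H_0\max_j\omega_j(\mathbf x)_+$. Let $L$ be a moderate bound for $1+\|\nabla Q_0\|_1$ on $\cB$, and put $W=LH_0+2$. Apply Lemma \ref{lem:pull} to $Q=Q_0-Wy_1$, with a small $\eta\le1$ and with $1/\bar\nu=(2W+LH_0+3)\Gamma^2$. Build the data, and set $\varepsilon=\nu\eta/K_0$.

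\emph{Decoding.} Take an $\varepsilon$-stationary point with $C\in[3,4]$. Put $V=V_\rho(y)$, $\kappa=\rho-y_1\ge-V$ and $q=\nabla\varphi(y)/\nu$. Lemma \ref{lem:eps} gives
\begin{equation}\label{last}
(2W+LH_0+3)\,V+q^\top(y-y')\le\eta\qquad\text{for all }y'=(\rho,\mathbf x',0),\ \mathbf x'\in D .
\end{equation}
Compute a point $\widehat{\mathbf x}\in D$ nearest to $\mathbf x$ in the maximum norm. Then $\|\mathbf x-\widehat{\mathbf x}\|_\infty\le H_0(|\kappa|+V)$. Also,
\[
q_1(y_1-\rho)\ge(W-1)|\kappa|-2(W+1)V .
\]
Taking $\mathbf x'=\widehat{\mathbf x}$ in \eqref{last} therefore gives $|\kappa|+V\le\eta$. For general $\mathbf x'\in D$, inequality \eqref{last} now yields $\nabla Q_0(\widehat{\mathbf x})^\top(\mathbf x'-\widehat{\mathbf x})\ge-K_1\eta$, where $K_1$ is moderate and independent of $\eta$. For $\eta\le4^{-k}/K_1$, the point $\widehat{\mathbf x}$ satisfies \eqref{viD}.
\end{proof}

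\section{Conclusion}\label{sec:end}

The relaxation path of the cross-validation MPEC can carry out any polynomial-space computation and return the result as the selected hyperparameter. This happens with one hyperparameter, a linear kernel and any fixed number of folds, on instances whose bilevel problem is trivial on $[3,4]$. On these instances every local run takes exponentially many steps. Large steps do not give a general remedy, since a single relaxed problem with $C\in[3,4]$ is CLS-hard to solve to high accuracy.

These are worst-case results, and they are consistent with the good performance reported in \cite{LLZ}. We have not shown PSPACE-hardness for a constant reduction factor $\sigma$, or for an initial tolerance of constant size relative to $C$. We also do not know whether a small random perturbation of the data makes the relaxation path short.

\end{document}
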